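\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\UD}{\mathsf{UD}}
\newcommand{\Bon}{\mathsf{Bonus}}

\title{The Sample Complexity of Learning Demand and Item Prices:\\
Gross Substitutes and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $n$ goods to a stream of random buyers and sees which bundle each one purchases. We ask whether the sample complexity has an exponent independent of $n$, as Castiglioni, Lunghi and Marchesi proved for all-or-nothing trade. For any distribution of gross substitutes valuations and any fixed $n$, we show that $\epsilon$-optimal prices can be learned from $\Ot(\epsilon^{-11/3})$ purchases, and that $11/3$ is the smallest exponent with this property. For two goods the exact exponent is $17/5$. For every fixed $n\ge2$ we also determine, up to logarithmic factors, the sample complexity of learning the whole demand function on a fine grid. For submodular valuations, no dimension-free exponent exists.
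\end{abstract}

\section{Introduction}

This paper studies how many purchases a seller must observe in order to learn the demand for several goods and to price them well.

Formally, there are $n$ indivisible goods in unlimited supply. In each round the seller posts one price per good. A new buyer, whose valuation is drawn from an unknown distribution, purchases her favorite bundle, and the seller sees only that bundle. The distribution is arbitrary: it may have atoms, and values may be correlated across goods. The seller wants prices whose expected revenue is within $\epsilon$ of that of the best item prices.

With one good, the demand curve is determined by a cumulative distribution function (CDF), and the sample complexity is $\widetilde\Theta(\epsilon^{-3})$~\cite{KL03,PSTW23}. Castiglioni, Lunghi and Marchesi~\cite{CLM26a} discovered that the exponent stays at $3$ for any fixed number of prices, provided that trade is all-or-nothing. In their markets each price goes to a separate agent and all agents must accept, so the trade probability is a multivariate CDF. Later work settled the regret for two agents~\cite{CLM26b,CLM26c,BDFL26}.

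A buyer who chooses among goods does not fit this model, because raising one price sends her to another good. Nonparametric methods for multi-product pricing have rates that degrade with the number of products~\cite{BZ12}. This can be avoided when the objective is welfare~\cite{RSUW16}, or for a unit-demand buyer with independent values~\cite{TW25}. The standard model of substitution is the class of \emph{gross substitutes} valuations~\cite{KC82}. For arbitrary distributions over this class, we know of no published bound better than the $\Ot(\epsilon^{-n-2})$ obtained by trying every point of a grid. We show that a dimension-free exponent exists, and we determine it.

\begin{informal}[Theorem~\ref{thm:price}, informal]
For gross substitutes buyers and every fixed $n$, $\epsilon$-optimal prices can be learned from $\Ot(\epsilon^{-11/3})$ purchases. No exponent smaller than $11/3$ works for all $n$. For $n=2$ the sample complexity is $\widetilde\Theta(\epsilon^{-17/5})$.
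\end{informal}

\paragraph{Relation with Learning CDFs}
At positive prices $p$, a unit-demand buyer with values $x$ takes good $i$ when $x_i\ge p_i$ and $x_i-x_j\ge p_i-p_j$ for all $j$, up to ties. Her demand is thus a CDF in the sheared coordinates $(p_i,\,p_j-p_i)$. Gross substitutes demand is known to be a combination of unit-demand bids with positive \emph{and negative} weights (see~\cite{BGKL19}), and Goldberg, Lock and Marmolejo-Coss\'io~\cite{GLM22} study how to recover the bids of one fixed buyer. The algorithm of~\cite{CLM26a} needs positive weights, since it stops exploring a box once the box is found to be light. With signed weights, a light box can contain heavy parts that cancel. Our lower bounds show that this difficulty changes the exponent.

\subsection{Overview of the Results}

\paragraph{The Sample Complexity of Demand Over a Grid}
The pricing algorithm learns the expected demand for every good at every point of a grid of mesh $1/K$. For this task our bounds match in each dimension.

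\begin{informal}[Theorem~\ref{thm:demand}, informal]
For gross substitutes buyers, fixed $n\ge2$ and $K\ge1/\epsilon$, the sample complexity of uniformly approximating demand is
$\widetilde\Theta\big(\epsilon^{-3}\min\{\epsilon^{-1},K^{(2n-2)/(3n-1)}\}\big)$.
\end{informal}

\paragraph{Beyond Gross Substitutes}
Gross substitutes valuations are submodular, and one might hope that the absence of complements is all that matters. It is not.

\begin{informal}[Theorem~\ref{thm:sub}, informal]
For submodular buyers, learning $\epsilon$-optimal prices takes $\epsilon^{-\Omega(\log n/\log\log n)}$ purchases.
\end{informal}

\paragraph{Regret Minimization}
It follows that regret $\Ot(T^{11/14})$ is achievable for gross substitutes with any fixed number of goods, whereas for submodular buyers the regret exponent tends to $1$. Two substitute goods already force regret $\Omega(T^{12/17})$, which exceeds the $\widetilde\Theta(T^{2/3})$ of bilateral trade.

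\subsection{Challenges and Techniques}

The learner has to locate the heavy parts of a signed measure. For this it needs a positive measure that dominates the signed one and can be observed.

\paragraph{The Parity of the Purchased Bundle}
Such a measure is provided by the parity of the number of goods bought. We prove that, for gross substitutes, the mixed differences of $(-1)^{\text{bundle size}}$ are nonnegative, like those of a CDF. They are sums of Crapo's beta invariants~\cite{Cra67} of the matroids formed by tied bundles. The additivity behind this is closely related to Speyer's work on matroid subdivisions~\cite{Spe08}.

\paragraph{Two Coordinate Systems}
Parity measures axis-parallel boxes, while demand decomposes into sheared boxes. A short sheared box can be covered by a staircase of axis-parallel ones, at a cost in variance. A long one can be examined at its two ends, using the parity of the other goods. Balancing these two methods against exhaustive search gives the exponents above.

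\paragraph{Hiding Buyers}
Different populations of rational buyers can make identical choices, a phenomenon familiar from random utility theory~\cite{Fis98}. We use it to gather buyers near a secret price vector almost without trace, and we then perturb only those buyers. For gross substitutes we use an identity among four buyers. For submodular valuations we use the Bohnenblust--Spitzer lemma on random walks~\cite{Spi56}.

\section{Preliminaries}

\subsection{Learning from Purchases}

\paragraph{Learning Interaction Model}
A \emph{valuation} is a function $v:2^{[n]}\to\R$ with $v(\emptyset)=0$ and all marginal values $v(S+i)-v(S)$ in $[0,1]$. We write $p(S)=\sum_{i\in S}p_i$. At prices $p$ the buyer takes the bundle $S_v(p)$ that maximizes $v(S)-p(S)$. Ties go to the bundle with the largest $\sum_{i\in S}2^{-i}$. A \emph{query} is a vector $p\ge0$, chosen adaptively, and its answer is $S_v(p)$ for a fresh $v\sim\cV$.

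A good priced at most $0$ is always bought, and a good priced above $1$ never is. Within either range its exact price does not affect the bundle. Hence the learner can simulate queries with negative prices.

\paragraph{Learning Goals}
The demand for good $i$ is $D_i(p)=\Prob_{v\sim\cV}(i\in S_v(p))$, and the revenue is $R(p)=\sum_ip_iD_i(p)$. Let $\cG_K=\{0,1/K,\dots,1\}^n$. A \emph{uniform $\epsilon$-approximation} consists of estimates of $D_i(p)$ with error at most $\epsilon$, for all $i$ and all $p\in\cG_K$. A vector $p$ is \emph{$\epsilon$-optimal} if $R(p)\ge\sup R-\epsilon$. Lower bounds apply to randomized algorithms that succeed with probability $2/3$, for fixed $n$ and all small enough $\epsilon$. Their constants may depend on $n$.

\subsection{Gross Substitutes and Matroids}

A set function is \emph{gross substitutes} (GS) if, whenever $S$ is optimal at $p$ and $q\ge p$, some optimal bundle at $q$ contains every $i\in S$ with $q_i=p_i$. This is equivalent to M$^\natural$-concavity~\cite{FY03}. We use the following standard facts~\cite{Mur03,MS18}.

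The class contains unit-demand valuations and concave functions of $|S|$. It is closed under restriction to a subset of goods, under adding an additive function, and under passing to the function $S\mapsto\max\{v(S),v(S+i)-t\}$ on subsets of $[n]-i$. A GS function satisfies
\begin{align*}
v(X)+v(Y)&\le\max_{j\in Y\setminus X}\{v(X+j)+v(Y-j)\}&&\text{if }|X|<|Y|,\\
v(X)+v(Y)&\le\max_{j\in Y\setminus X}\{v(X-i+j)+v(Y+i-j)\}&&\text{if }|X|\le|Y|,\ i\in X\setminus Y.
\end{align*}
For $x\in\R^n$ let $u_k(x)=\max_{|S|=k}\{v(S)-x(S)\}$. Applying these inequalities to maximizers gives:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item The maximizers of size $k$ are the bases of a matroid $M_k(x)$.
\item The sequence $u_k(x)$ is concave in $k$. If the maximizers of sizes $k-1$ and $k$ are unique, the first is contained in the second.
\end{enumerate}

The \emph{beta invariant} of a matroid on $[n]$ with rank function $r$ is
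\[\beta=(-1)^{r([n])}\sum_{A\subseteq[n]}(-1)^{|A|}r(A).\]
Crapo~\cite{Cra67} proved that $\beta\ge0$, and that $\beta=0$ for disconnected matroids. Write $\beta_k(x)$ for the invariant of $M_k(x)$. It is constant along lines in the direction $\one=(1,\dots,1)$. It vanishes outside finitely many such lines, because the differences of the bases of a connected matroid span $\one^\perp$.

\section{Main Results and Proof Plan}

\begin{theorem}\label{thm:demand}
Let $\Gamma=\min\{1/\epsilon,K^{(2n-2)/(3n-1)}\}$. For any distribution over GS valuations, a uniform $\epsilon$-approximation on $\cG_K$ can be found with probability $1-\delta$ using
\[\Gamma\epsilon^{-3}\log(4K/\delta)^{O(n)}\]
queries. For $n\ge2$ and $K\ge1/\epsilon$, every algorithm needs $\Omega(\Gamma\epsilon^{-3})$ queries.
\end{theorem}

\begin{theorem}\label{thm:price}
For any distribution over GS valuations, $\epsilon$-optimal prices can be found with probability $1-\delta$ using
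\[(1/\epsilon)^{\frac{11}{3}-\frac{4}{9n-3}}\,\log(4n/(\epsilon\delta))^{O(n)}\]
queries. For $n\ge2$, every algorithm needs $\Omega\big((1/\epsilon)^{\max\{17/5,\;11/3-8/n\}}\big)$ queries.
\end{theorem}

\begin{theorem}\label{thm:sub}
There is an absolute constant $c>0$ such that, for all large $n$, finding $\epsilon$-optimal prices for distributions over submodular valuations needs $\Omega(\epsilon^{-c\log n/\log\log n})$ queries.
\end{theorem}

The regret over $T$ rounds is $T\sup R-\mathbb{E}\sum_{t\le T}R(p_t)$.

\begin{corollary}
For fixed $n\ge2$, the minimax regret for GS buyers is $\Ot(T^{11/14})$ and $\Omega(T^{12/17})$. For submodular buyers it is at least $T^{1-O(\log\log n/\log n)}$.
\end{corollary}
\begin{proof}
For the upper bound, learn with $\epsilon=T^{-3/14}$ and $\delta=1/T$, and then commit. Conversely, if an algorithm has regret $r$, its prices in a uniformly random round are $(3r/T)$-optimal with probability at least $2/3$.
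\end{proof}

Section~\ref{sec:parity} proves the parity inequalities, and Section~\ref{sec:alg} turns them into the upper bounds. Section~\ref{sec:lower} proves the lower bounds for gross substitutes. Section~\ref{sec:sub} proves Theorem~\ref{thm:sub}.

\section{The Parity of the Purchased Bundle}\label{sec:parity}

Until Section~\ref{sec:prices} we measure money in units of $1/K$, so that grid prices are integers. Let $\partial_jf(p)=f(p+e_j)-f(p)$ and $\partial_J=\prod_{j\in J}\partial_j$. Fix a GS valuation $v$ and a good $i$, and define three functions on $\Z^n$:
\[
\lambda=\tfrac12\,\partial_{[n]}(-1)^{|S_v|},\qquad
\mu=\tfrac12\,\partial_{[n]-i}(-1)^{|S_v\setminus\{i\}|},\qquad
\omega=\partial_{[n]-i}\,\ind[i\in S_v].
\]

\begin{lemma}\label{lem:parity}
For every $p\in\Z^n$:
\begin{enumerate}[label=(\alph*)]
\item $\lambda(p)\ge0$;
\item $|\omega(p)|\le\mu(p)$, if $n\ge2$;
\item $|\omega(p+\one)-\omega(p)|\le\sum_{a\in\{0,1\}^n,\ a_i=0}\lambda(p+a)$.
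\end{enumerate}
\end{lemma}

\begin{proof}
Call a price vector \emph{generic} if all bundles have distinct utilities. Adding a small positive multiple of $\sum_{j\in S}2^{-j}$ to $v$ changes no choice on $\Z^n$ and makes every point of $\Z^n$ generic. We assume this has been done.

\emph{Part (a).} Fix $x\in\R^n$ and let $r_k$ be the rank function of $M_k(x)$. Let $z$ be small, with $x-z$ generic, and put $A=\{j:z_j>0\}$. The best $k$-set $S_k$ at $x-z$ is the base of $M_k(x)$ of largest $z$-weight. By the greedy algorithm, $|S_k\cap A|=r_k(A)$.

By (G2), the buyer takes at least $k$ goods exactly when $u_k>u_{k-1}$. If $u_k(x)\ne u_{k-1}(x)$, this condition is constant near $x$. Otherwise $u_k(x-z)-u_{k-1}(x-z)=z_e$, where $S_k=S_{k-1}+e$, and so
\[\ind[\,|S_v(x-z)|\ge k\,]=\ind[e\in A]=r_k(A)-r_{k-1}(A).\]
The sum of the right side over all $A$, with signs $(-1)^{|A|}$, is $(-1)^k(\beta_k(x)+\beta_{k-1}(x))$. Now $(-1)^{|S|}=1+2\sum_{k\ge1}(-1)^k\ind[|S|\ge k]$. Hence near $x$ the parity depends only on $A$, and its alternating sum is $2\lambda^\circ(x)$, where
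\[\lambda^\circ(x)=\sum_{k=1}^n\ind[u_k(x)=u_{k-1}(x)]\,\big(\beta_k(x)+\beta_{k-1}(x)\big)\ge0.\]
The function $\lambda^\circ$ has finite support, since $u_k-u_{k-1}$ is strictly decreasing in the direction $\one$.

Consider a small box $\prod_j(a_j,b_j]$ near $x$ with generic corners. The mixed difference of the parity over it is $2\lambda^\circ(x)$ if it contains $x$, and is zero otherwise. By compactness, the unit cell at $p$ can be cut into such boxes, each near a point $x$ and containing no other point of the support. Mixed differences add over the pieces, so
\begin{equation}\label{eq:lambda}
\lambda(p)=\sum_{x\in p+(0,1]^n}\lambda^\circ(x).
\end{equation}

\emph{Part (b).} Now let $x_i\in\Z$ and $z_i=0$. Generic points are dense in this hyperplane. If $u_k(x)=u_{k-1}(x)$, genericity gives $z_e\ne0$, so $e\ne i$. Therefore, for \emph{every} size $k$ that is optimal at $x$,
\[\ind[i\in S_v(x-z)]=\ind[i\in S_k]=r_k(A+i)-r_k(A).\]
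The alternating sum over $A\subseteq[n]-i$ is $\omega^\circ(x)=(-1)^{k+1}\beta_k(x)$. If two consecutive sizes are optimal, their signs disagree, so both beta invariants and $\omega^\circ(x)$ vanish. Cutting into small boxes as before gives
\begin{equation}\label{eq:omega}
\omega(p)=\sum\big\{\omega^\circ(x):\ x_i=p_i,\ x_j\in(p_j,p_j+1]\text{ for }j\ne i\big\}.
\end{equation}

The set $S_v\setminus\{i\}$ is the choice of the GS function $S\mapsto\max\{v(S),v(S+i)-p_i\}$. By the proof of (a), $\mu(p)$ is a sum of nonnegative local terms over the same points $x$. Where $\omega^\circ(x)\ne0$, the optimal size $k$ is unique, and locally $(-1)^{|S_v\setminus\{i\}|}=(-1)^k(1-2\,\ind[i\in S_v])$. The local term of $\mu$ is then $\beta_k(x)=|\omega^\circ(x)|$.

\emph{Part (c).} Compare \eqref{eq:omega} at $p$ and at $p+\one$, pairing $x$ with $x+\one$. The matroids are constant on the segment between these points, and the optimal size drops from some $k$ to some $k'\le k$. Thus
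\[|\omega^\circ(x+\one)-\omega^\circ(x)|\le\sum_{k'<l\le k}\big(\beta_l(x)+\beta_{l-1}(x)\big).\]
For each such $l$ we have $u_l=u_{l-1}$ somewhere on the segment. If this happens at an endpoint, the term is zero, as shown above. Otherwise the term is counted by $\lambda^\circ$ at an interior point. The open segments are disjoint and lie in the union of the cells $p+a+(0,1]^n$ with $a_i=0$. Now use \eqref{eq:lambda}.
\end{proof}

\section{From Parities to Estimates}\label{sec:alg}

In this section $\Ot$ hides factors $\log(4K/\delta)^{O(n)}$. Let $\kappa$ be the power of two in $(K,2K]$, and let $L=\log_2(4\kappa)$. Intervals are sets of integers. A \emph{dyadic interval} is obtained from $[0,\kappa)$ or $[-\kappa,\kappa)$ by repeated halving, and a \emph{dyadic box} is a product of dyadic intervals.

At most $(4\kappa)^{O(n)}$ quantities are ever estimated. By Hoeffding's inequality and a union bound, all estimates have their stated accuracy with probability $1-\delta$. We work on this event, and stop the algorithm if it exceeds its query budget.

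\subsection{Finding Heavy Boxes}

The following is a variant of the adaptive subdivision in~\cite{CLM26a}.

\begin{lemma}\label{lem:heavy}
Consider nonnegative weights of total $W$ on a dyadic box of dimension at most $n$. Suppose one query gives an unbiased estimate in $[-b,b]$ of the weight of any chosen dyadic sub-box. For $0<\theta\le b$, with $\Ot(b^2\theta^{-2}(1+W/\theta))$ queries one can list $\Ot(W/\theta)$ dyadic boxes, including all those of weight at least $\theta$.
\end{lemma}
\begin{proof}
To test a box, estimate its weight within $\theta/4$, and list it if the estimate is at least $3\theta/4$. Test the whole box first. Whenever a box is listed, test those of its at most $2n$ halves that have not been tested. A box of weight at least $\theta$ is reached, because its ancestors are at least as heavy. Listed boxes weigh at least $\theta/2$. There are at most $L^n$ shapes, and boxes of the same shape are disjoint.
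\end{proof}

\subsection{Decomposing the Demand}

Fix a good $i$. For $J\ni i$, let $\omega_J$ be the expectation of $\omega$ in the market restricted to $J$. The learner reaches this market by pricing the other goods above $K$. Telescoping in every coordinate $j\ne i$ gives
\[D_i(p)=\sum_{J\ni i}(-1)^{|J|-1}G_J(p),\qquad
G_J(p)=\sum_{q\in\Z^J:\ q\ge p_J,\ q_i=p_i}\omega_J(q).\]
We estimate each $G_J$ separately, and describe the case $J=[n]$. From here on $\lambda,\mu,\omega$ denote expectations over $v$, for which Lemma~\ref{lem:parity} still holds. We write coordinate $i$ first.

Let $\Lambda(B)=\sum_{p\in B}\lambda(p)$. For a box $B$, this is half of a signed sum of $2^n$ expected parities. Querying a random corner therefore gives an unbiased estimate bounded by $2^n$. Also, $\lambda$ is supported on $\{0,\dots,K\}^n$ and has total at most $2^n$. The same statements hold for $\mu$ on each slice $p_i=t$.

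For dyadic $I=[t_0,t_1)\subseteq[0,\kappa)$ and $Y\subseteq[-\kappa,\kappa)^{n-1}$, define
\[\nu(I,Y)=\sum_{y\in Y}\big(\omega(t_0,y+t_0\one)-\omega(t_1,y+t_1\one)\big).\]
This is a signed sum of $2^n$ values of $D_i$. Split $[p_i,\kappa)$ and each $[p_j-p_i,\kappa)$ into at most $L$ dyadic intervals. Since $\omega(\kappa,\cdot)=0$, this writes $G_J(p)$ as a sum of at most $L^n$ terms $\nu(I,Y)$.

Put $\eta=\epsilon/(2L)^n$. It suffices to list all pairs with $|\nu(I,Y)|\ge\eta$, estimate each listed term within $\eta$, and replace the other terms by zero. The estimation costs $\Ot(\epsilon^{-2})$ queries per listed pair. Lemma~\ref{lem:parity} gives two tools for building the list:
\begin{align}
|\nu(I,Y)|&\le\sum_{y\in Y}\big(\mu(t_0,y+t_0\one)+\mu(t_1,y+t_1\one)\big),\label{eq:ends}\\
|\nu(I,Y)|&\le\sum_{t\in I}\ \sum_{y\in Y}\ \sum_{a\in\{0,1\}^{n-1}}\lambda(t,y+t\one+a).\label{eq:stairs}
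\end{align}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:demand}}

Let $s\le\ell$ be powers of two. The list is built in three steps.

\paragraph{Step 1: Heavy Intervals}
By \eqref{eq:stairs}, $|\nu(I,Y)|\le2^n\Lambda(I\times\Z^{n-1})$. Lemma~\ref{lem:heavy} with $\theta=2^{-n}\eta$ leaves $\Ot(1/\epsilon)$ candidate intervals $I$, using $\Ot(\epsilon^{-3})$ queries. If $J=\{i\}$ there is no $Y$, and the list is complete.

\paragraph{Step 2: Long Intervals}
For each candidate with $|I|\ge\ell$, apply Lemma~\ref{lem:heavy} with $\theta=\eta$ to the weights in \eqref{eq:ends}, and list the resulting pairs. There are $\Ot(\min\{1/\epsilon,K/\ell\})$ such candidates. Each costs $\Ot(\epsilon^{-3})$ queries and adds $\Ot(1/\epsilon)$ pairs.

\paragraph{Step 3: Short Intervals}
For each candidate with $|I|<\ell$, put $\sigma=\max\{1,|I|/s\}$. Let $Y^+$ be the smallest dyadic box that contains $Y$ and has all sides at least $\sigma$. Define
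\[m_I(Y^+)=\sum_{t\in I\cap\sigma\Z}\ \sum_{a\in\{0,\sigma\}^{n-1}}\Lambda\big([t,t+\sigma)\times(Y^++t\one+a)\big).\]
These boxes cover every point in \eqref{eq:stairs}, so $|\nu(I,Y)|\le2^nm_I(Y^+)$.

The function $m_I$ is a nonnegative weight on the dyadic cubes of side $\sigma$. It involves at most $2^ns$ boxes, so one query gives an unbiased estimate bounded by $4^ns$. The total weights of all the $m_I$ sum to at most $4^nL$. Apply Lemma~\ref{lem:heavy} to each $m_I$ with $\theta=2^{-n}\eta$. Altogether this costs $\Ot(s^2\epsilon^{-3})$ queries and returns $\Ot(1/\epsilon)$ pairs $(I,Y^+)$. For each of them, list the at most $(2\ell/s)^{n-1}$ pairs $(I,Y)$ that give rise to it.

\paragraph{Putting Everything Together}
With $\ell=s=1$, Step 3 is empty and the total cost is $\Ot(\epsilon^{-4})$. In general it is
\[\Ot\Big(\epsilon^{-3}\big(K/\ell+s^2+(\ell/s)^{n-1}\big)\Big).\]
Let $M=K^{2/(3n-1)}$, and round $s=M^{(n-1)/2}$ and $\ell=M^{(n+1)/2}$ down to powers of two. Each of the three terms is then at most $2^{O(n)}M^{n-1}$.\qed

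\subsection{Proof of the Upper Bound in Theorem~\ref{thm:price}}\label{sec:prices}

We return to the original units. The next lemma uses the familiar device of discounting expensive goods more than cheap ones (see~\cite{CHK07}).

\begin{lemma}
For GS buyers, $\max_{\cG_K}R\ge\sup R-n(n+1)/K$.
\end{lemma}
\begin{proof}
It suffices to consider $p\in[0,1+1/K]^n$. Order the goods by increasing price. Discount the $j$-th good by the amount in $[j/K,(j+1)/K)$ that makes its price a multiple of $1/K$. Let $d$ be the vector of discounts.

Fix $v$. Translate the segment from $p$ to $p-d$ slightly, so that the choices at its ends are unchanged and unique, and it avoids all intersections of distinct indifference hyperplanes. At most two bundles are then optimal at any point of the segment. By (G1) and (G2), they differ by one addition or one swap. The buyer moves to the bundle with the larger discount, so she adds a good or swaps one for a good that was at least as expensive. Hence $p(S_v(p-d))\ge p(S_v(p))$.

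The discounts total at most $n(n+1)/K$. Raising negative prices to zero changes no choice and gives a point of $\cG_K$.
\end{proof}

Take $K=\lceil2n(n+1)/\epsilon\rceil$, learn the demand within $\epsilon/(4n)$, and output the grid point of highest estimated revenue. The exponent is $3+\frac{2n-2}{3n-1}=\frac{11}3-\frac4{9n-3}$.\qed

\section{Lower Bounds for Gross Substitutes}\label{sec:lower}

We describe a distribution as a sum of populations with given masses. Leftover mass goes to the zero valuation. Let $\varrho=1/(20n)$. All our distributions contain \emph{noise buyers}: mass $\varrho/2$ of additive buyers with values uniform in $\{0,1\}^n$. Adding worthless goods changes nothing, so lower bounds pass to larger $n$.

\begin{lemma}\label{lem:test}
Let $\cV_0,\dots,\cV_N$ contain the noise buyers, with $N\ge10$. Let $\Delta_a(p)$ be the largest difference between $\cV_a$ and $\cV_0$ in the probability of a bundle at $p$. Suppose $\sum_a\Delta_a(p)^2=O(h^2)$ for every $p$. Then $\Omega(N/h^2)$ queries are needed
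\begin{enumerate}[label=(\roman*)]
\item for uniform $\epsilon$-approximation, if the demand of each $\cV_a$, $a\ge1$, differs from that of $\cV_0$ by more than $2\epsilon$ at some grid point;
\item for finding $\epsilon$-optimal prices, if the $\epsilon$-optimal sets of $\cV_1,\dots,\cV_N$ are disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
A bundle that omits a free good, or contains a good priced above $1$, is never bought. Every other bundle has probability at least $2^{-n-1}\varrho$. So the KL divergence from $\cV_0$ to $\cV_a$ for one query is $O(\Delta_a(p)^2)$.

By the chain rule and Pinsker's inequality, the outputs after $T$ queries have total variation distance $O(\sqrt{Th^2/N})$ on average over $a$. Suppose this is at most $1/10$. Success in (i) would need distance at least $1/3$ for every $a$. In (ii), the average success probability is at most $1/N+1/10$.
\end{proof}

\subsection{Hiding a Local Change of Demand}

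Let $\Add(x)$, $\UD(x)$ and $\Bon(x,s)$ be the valuations that give a nonempty bundle $S$ the values $x(S)$, $\max_{j\in S}x_j$ and $x(S)+s$, respectively. For $x\ge0$ and $s>0$, all three are GS. At every price vector, the pairs of buyers
\begin{equation}\label{eq:swap}
\{\Add(x),\ \UD(x+s\one)\}\qquad\text{and}\qquad\{\Bon(x,s),\ \UD(x)\}
\end{equation}
purchase the same two bundles. Indeed, if some $x_j\ge p_j$, the extra value $s$ affects nobody's choice. Otherwise $\Add(x)$ and $\UD(x)$ buy nothing, while the other two buy at most one good and agree on the value of each.

\paragraph{Configurations}
A \emph{configuration} consists of positive numbers $h,w,\sigma$ and a set $\cZ\subset[0,1/3]^{n-1}\times\{0\}$, divided into $L$ clusters of $Q\ge16$ points each. Put $\tau=\sigma\sqrt Q$. We require $10w\le\sigma$, $\tau\le1/100$, and the following.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
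\item Distinct points of $\cZ$ are at least $10w$ apart in $\ell_\infty$. Cluster $l$ lies within distance $\sigma$ of one of its points, called $c^l$.
\item For $l\ne l'$, any two coordinates of $c^l-c^{l'}$ differ by at least $\sigma$.
\item $Lh(Q+1/\tau)$ is at most a sufficiently small constant, depending on $n$.
\end{enumerate}
Let $\mathcal T$ be a set of $\Theta(1/\tau)$ multiples of $w$ in $[1/8,1/4]$, at least $5\tau$ apart. Let $U$ be uniform on $[-\tau,\tau]$. For $\zeta\in\{\pm1\}^n$ write $z^\zeta=z+w(\zeta-e_n)$. We define two populations.
\begin{itemize}
\item \emph{Carriers}: for every $z\in\cZ$ and every $\zeta$, mass $h$ of $\UD(z^\zeta+\frac12\one)$.
\item \emph{Catalysts}: for every $l$ and $t\in\mathcal T$, mass $6^nh$ of $\Add(c^l+(t+U)\one+\xi)$, where $\xi$ is independent and uniform on $[-3\sigma,3\sigma]^n$.
\end{itemize}
By (C3), their total mass is small. So is the density of the catalysts' values for any one good, which is $O(Lh/\tau)$.

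For $z\in\cZ$ and $t\in\mathcal T$, define the pairwise disjoint sets
\[\cN_{z,t}=\{p:\ |p_n-t|\le2\tau,\ \ |p_j-p_n-z_j|\le3w\text{ for all }j\}.\]

\begin{lemma}\label{lem:hide}
Let $\cV_0$ be a distribution over GS valuations containing the noise buyers, carriers and catalysts. There are $\Theta(LQ/\tau)$ distributions $\cV_{z,t}$ over GS valuations, containing the noise buyers, such that:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{z,t}\Delta_{z,t}(p)^2=O(h^2)$ for every $p$;
\item outside $\cN_{z,t}$, the demand of $\cV_{z,t}$ equals that of $\cV_0$;
\item at $p=z+t\one$, $D_n$ falls by $h/2$, each $D_j$ changes by $O(h)$, and $\sum_jD_j$ changes by $O(hw/\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ lie in cluster $l$. Take $V,V_1,\dots,V_n$ independent and uniform on $[-\sigma,\sigma]$. Put $W=U+V$ and
\[X^\zeta=z^\zeta+(t+W)\one,\qquad\widetilde X^\zeta=z^\zeta+(t+U)\one+(V_1,\dots,V_n).\]
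For every $\zeta$ we modify $\cV_0$ in three steps.

\emph{Step 1. Replace mass $h$ of $\Add(\widetilde X^\zeta)$ by $\Add(X^\zeta)$.} The catalysts of $(l,t)$ supply this mass, since the law of $\widetilde X^\zeta$ is at most $3^n$ times theirs. The two vectors have the same one-dimensional marginals, so no $D_j$ changes.

To bound the effect on bundles, fix a nonempty set $A$. Put $a_j=p_j-c^l_j-t$ and $a=\max_{j\in A}a_j$. For both vectors, the probability of buying all of $A$ lies between $\Prob(U\ge a+3\sigma)$ and $\Prob(U\ge a-3\sigma)$. The two probabilities therefore differ by at most $3\sigma/\tau$, and they agree if $|a|>2\tau$. They also agree if the largest $a_j$, $j\in A$, leads the others by more than $6\sigma$, because then only one coordinate matters.

By (C2), a fixed $p$ thus sees a difference for only $O(1)$ pairs $(l,t)$, that is, for $O(Q)$ pairs $(z,t)$. By inclusion--exclusion, each bundle probability changes by $O(h\sigma/\tau)$. The squares of these changes sum to $O(Qh^2\sigma^2/\tau^2)=O(h^2)$.

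\emph{Step 2. Replace $\Add(X^\zeta)$ and the carrier $\UD(z^\zeta+\frac12\one)$ by $\Bon(X^\zeta,\frac12-t-W)$ and $\UD(X^\zeta)$.} By \eqref{eq:swap}, no bundle probability changes. All marginal values remain in $[0,1]$.

\emph{Step 3. Multiply the weight of $\UD(X^\zeta)$ by $1+(-1)^n\operatorname{sgn}(W)\prod_j\zeta_j$.} This preserves total mass. It has no effect at $p$ if the choice of $\UD(X^\zeta)$ does not depend on $W$, or does not depend on some $\zeta_j$.

If $|p_j-p_n-z_j|>3w$, then one of the goods $j,n$ always has smaller surplus than the other, and its sign is irrelevant. If there is no such $j$ but $|p_n-t|>2\tau$, the surpluses are either always all positive or always all negative, and $W$ is irrelevant. This proves (b). Each $p$ lies in at most one $\cN_{z,t}$, where the effect is at most $2^nh$. This completes (a).

At $p=z+t\one$ the surplus vector is $w(\zeta-e_n)+W\one$. Good $n$ is bought exactly when $\zeta=(-1,\dots,-1,1)$ and $W\ge0$. These buyers had mass $h/2$, and Step 3 removes them. Whether anything is bought depends on $\zeta$ only if $|W|\le w$, which has probability at most $w/\tau$. This proves (c).
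\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:demand}}

Put $h=5\epsilon$ and let $c$ be a small constant. Let $M$ be the largest integer with $M^{(3n-1)/2}\le K/1000$ and $M^{n-1}\le c/h$. Let $w$ be the largest multiple of $1/K$ not exceeding $M^{-(3n-1)/2}/1000$. Set
\[Q=M^{n-1}=\Theta(\Gamma),\qquad\sigma=10Mw,\qquad L=\lfloor c/(Qh)\rfloor.\]
Then $\tau=\Theta(1/Q)$, and (C3) holds for small $c$. For $0\le l<L$, cluster $l$ is
\[l\sigma(1,2,\dots,n-1,0)+10w\big(\{0,\dots,M-1\}^{n-1}\times\{0\}\big).\]
Conditions (C1) and (C2) hold. All coordinates are at most $nL\sigma=O(c/(hQ^{5/2}))$. Since $K\ge1/\epsilon$ and $n\ge2$, for small $\epsilon$ we have $Q=\Omega(h^{-2/5})$ with a constant independent of $c$. So the coordinates are at most $1/3$ when $c$ is small.

The points $z+t\one$ lie in $\cG_K$, and $h/2>2\epsilon$. Lemmas~\ref{lem:hide} and~\ref{lem:test} give the bound $\Omega(LQ/(\tau h^2))=\Omega(\Gamma\epsilon^{-3})$.\qed

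\subsection{Making the Hidden Prices Optimal}

For revenue, every point $z+t\one$ must be almost optimal under $\cV_0$. We arrange this by adding further buyers.

Call $\UD(x)$ \emph{rigid} if $x_n\ge2/5$. For each good $j<n$ that she values positively, her \emph{threshold} is $x_j-x_n$. Carriers are rigid, with thresholds in $z_j+\{-w,w,3w\}$. The rigid buyers added below have $x_n=1/2$, and value zero for each good whose threshold we do not specify.

Suppose all prices are positive and $p_n\le1/3$, and put $y=p-p_n\one$. A rigid buyer purchases one of the goods she values. This good $j$ depends only on $y$, and she pays $p_n+y_j$. She takes good $n$ exactly when all her thresholds are strictly below the corresponding $y_j$. Let $\Phi(y)$ be the total of the surcharges $y_j$ over all rigid buyers, weighted by mass.

\begin{lemma}\label{lem:flat}
Consider configurations with $h\to0$ and $Q\to\infty$, in which all $z\in\cZ$ satisfy $z_j\ge1/5$ and $z_j-z_1=o(1)$ for $j<n$. Suppose the carriers extend to a rigid population of mass $m\le\varrho/2$ with $\Phi(z)\ge\sup\Phi-o(h)$ for all $z\in\cZ$. Then finding $(h/20)$-optimal prices needs $\Omega(LQ/(\tau h^2))$ queries.
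\end{lemma}
\begin{proof}
The noise buyers and catalysts are additive. Add buyers who value a single good, until the mass of additive buyers with $x_j\ge q$, for $q\in(0,1]$, is
\[\frac{\varrho}{\max\{q,1/16\}}\ \text{ for }j<n,\qquad
\begin{cases}\varrho/\max\{q,1/16\}-m&q\le1/3\\ \varrho/4&q>1/3\end{cases}\ \text{ for }j=n.\]
This is possible because the target densities are at least $\varrho$ wherever the catalysts lie. The total mass is below one. This defines $\cV_0$.

If some price is zero or $p_n>1/3$, then $R(p)<n\varrho$. Otherwise $R(p)\le n\varrho+\Phi(y)$, with equality at $p=z+t\one$. As $\Phi(z)\ge0$, these points are $o(h)$-optimal.

By Lemma~\ref{lem:hide}(c), $\cV_{z,t}$ raises the revenue at $z+t\one$ by $z_1h/2-o(h)\ge h/10-o(h)$. By part (b), all its $(h/20)$-optimal prices lie in $\cN_{z,t}$. Apply Lemma~\ref{lem:test}.
\end{proof}

The next lemma lets us shape $\Phi$ one coordinate at a time. Put $b=\varrho/(32n)$.

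\begin{lemma}\label{lem:saw}
Let $j<n$, let $A\subset[1/5,1/3]$ be finite, and let $\phi:A\to[-b/2,b/2]$ be $(b/2)$-Lipschitz. For $y_j\le\max A$, let $\bar y_j$ be the least element of $A$ that is at least $y_j$. There is a rigid population of mass at most $8b$ whose surcharge is zero for $y_j>\max A$, and is otherwise at most
\[b+\phi(\bar y_j)-b(\bar y_j-y_j),\]
with equality for $y_j\in A$.
\end{lemma}
\begin{proof}
The function $m(a)=(b+\phi(a))/a$ is nonincreasing on $A$ and lies in $[b,8b]$. Use buyers whose only threshold is for good $j$ and lies in $A$, with mass $m(a)$ at or above $a$. Their surcharge is $y_j\,m(\bar y_j)$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:price}}

\paragraph{Two Goods}
Put $h=20\epsilon$ and $w=Ch$, for a large constant $C$. Let $Q=\lceil h^{-2/5}\rceil$, $\sigma=10Qw$ and $L=\lfloor1/(12\sigma)\rfloor$. Take $\cZ=A\times\{0\}$ with $A=\{1/4+10wr:0\le r<LQ\}$, and let the clusters be runs of $Q$ consecutive points. Then $\tau=\Theta(Ch^{2/5})$ and $Lh(Q+1/\tau)=O(1/C)$, so this is a configuration.

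Let $\Psi(y_1)$ be the surcharge of the carriers. On $A$, both its size and its Lipschitz constant are $O(1/C)$. Add the population of Lemma~\ref{lem:saw} with $\phi=-\Psi$, so that $\Phi=b$ on $A$.

For $y_1\le\max A$, the difference $\Psi(y_1)-\Psi(\bar y_1)$ is at most the mass of carriers with threshold in $[y_1,\bar y_1)$. That mass is at most $4h\le bw$, and it is zero if $\bar y_1-y_1<w$. Hence $\Phi\le b$ there. For $y_1>\max A$ we have $\Phi\le4h$. Lemma~\ref{lem:flat} now gives $\Omega(h^{-17/5})$.

\paragraph{Many Goods: the Configuration}
Let $n=2k+1$ with $k\ge2$, and write $j'=k+j$ for $j\in[k]$. For a large perfect square $M$, set
\[h=M^{-3k/2-3},\qquad w=M^2h,\qquad\sigma=20Mw,\qquad Q=M^k,\qquad L=M^{k/2-1}.\]
Then $\tau=20/Q$ and $LQh=M^{-4}$. For $0\le l<L$ and $0\le q<M$, define the \emph{level of rank} $r=Ml+q$ to be
\[\tfrac14+(jl\sigma+10qw)\ \text{ for good }j,\qquad\tfrac14-(jl\sigma+10qw)\ \text{ for good }j'.\]
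All levels are $1/4+O(L\sigma)=1/4+o(1)$.

Cluster $l$ consists of the vectors of levels in which, for each $j$, goods $j$ and $j'$ have a common rank in $[Ml,Ml+M)$. Let $c^l$ be the point with all ranks equal to $Ml$. Then $c^{l'}-c^l=(l'-l)\sigma d$, where $d=(1,\dots,k,-1,\dots,-k,0)$. So (C1)--(C3) hold. For distinct $z,z'\in\cZ$, some coordinate has $z'_i\ge z_i+10w$. Consequently, at $y=z$, exactly one carrier type, of mass $h$, takes good $n$.

\paragraph{Many Goods: Penalizing Other Prices}
Suppose no $y_i$, $i<n$, exceeds the top level of good $i$. Round each $y_i$ up to a level $\bar y_i$. Let $r_i$ be its rank, and let $l_i=\lfloor r_i/M\rfloor$.

A \emph{guard} $(i,j',r)$, for $i,j\in[k]$ and $0\le r\le LM-2$, is a rigid buyer of mass $Mh$. Her thresholds are the level of rank $r$ for good $i$ and the level of rank $r+1$ for good $j'$. She takes good $n$ exactly when $r_{j'}\le r<r_i$. For every $j\in[k]$, add the guards $(j,j',r)$ for all $r$, and the guards $(j,1',r)$ for all $r\equiv-1\pmod M$. The mass of guards who take good $n$ is
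\[Mh\sum_{j\in[k]}\big((r_j-r_{j'})^++(l_j-l_{1'})^+\big)=\frac{Mh}2E+\sum_{i<n}\psi_i(\bar y_i),\]
where
\[E=\sum_{j\in[k]}\big(|r_j-r_{j'}|+|l_j-l_{1'}|\big).\]
Here we used $a^+=(|a|+a)/2$ and collected the linear terms in the functions $\psi_i$. These have size $o(1)$ and Lipschitz constant $O(1/M)$. Note that $E=0$ exactly when $\bar y\in\cZ$, and that $\|\bar y-c^{l_1}\|_\infty=O(\sigma(1+E))$.

\paragraph{Many Goods: Switching Among the First $n-1$ Goods}
Assign each guard to cluster $\lfloor r/M\rfloor$. Carriers and guards have mass $O(Qh)$ per cluster, and total mass $m_0=\Theta(M^{-4})$. Let $\Psi(y)$ be the mass-weighted total of $y_i-1/4$ over those of them who choose a good $i<n$. We claim that, for $\rho\ge\sigma$,
\begin{equation}\label{eq:psi}
\|y-c^l\|_\infty\le\rho\quad\Longrightarrow\quad|\Psi(y)-\Psi(c^l)|=O(m_0\rho).
\end{equation}
Consider a buyer of cluster $l'$ and a good $i$ that she values. At both $y$ and $c^l$, her surplus from $i$ relative to good $n$ is $(l'-l)\sigma d_i+O(\rho)$. The $d_i$ are distinct integers, so her choice is the same at both points unless $|l'-l|=O(\rho/\sigma)$. The exceptions have mass $O(Qh\rho/\sigma)$, and a switch changes the surcharge at $c^l$ counted in $\Psi$ by $O(L\sigma)$. The change of prices itself contributes at most $m_0\rho$. This proves \eqref{eq:psi}.

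\paragraph{Putting Everything Together}
Apply Lemma~\ref{lem:saw} to the levels of each good $i<n$, with $\phi_i=\psi_i/4$, except that $\phi_1=\psi_1/4-\Psi(c^{l_1})$. By \eqref{eq:psi}, all these functions have size and Lipschitz constant $o(1)$. The total rigid mass is at most $\varrho/2$.

Let $F(y)$ be the mass of carriers who take good $n$. Put $e=\|\bar y-y\|_\infty$ and $\Phi_0=(n-1)b+m_0/4$. Adding up the surcharges gives
\[\Phi(y)\le\Phi_0-be-\frac{Mh}{8}E-\frac{F(y)}4+O\big(m_0(\sigma+\sigma E+e)\big).\]
We have $m_0\sigma=O(h/M)$. For $z\in\cZ$ the same computation gives $\Phi(z)=\Phi_0-h/4\pm o(h)$.

No other point does better by more than $o(h)$. If $E\ge1$ or $e\ge w$, the right side is at most $\Phi_0-h$ for large $M$. Otherwise $\bar y\in\cZ$, and the carrier with thresholds $\bar y_i-w$ takes good $n$, so $F(y)\ge h$. Finally, if some $y_i$ exceeds its top level, then $\Phi(y)\le\Phi_0-b+o(1)$.

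Lemma~\ref{lem:flat} therefore gives the bound
\[\Omega\big(LQ/(\tau h^2)\big)=\Omega\big(M^{11k/2+5}\big)=\Omega\Big((1/h)^{\frac{11}3-\frac4{k+2}}\Big).\]
Choose the largest square $M$ with $h\ge20\epsilon$. For general $n\ge5$, take $k=\lfloor(n-1)/2\rfloor$, so that $4/(k+2)\le8/n$. For smaller $n$, the two-good bound suffices.\qed

\section{Learning with Submodular Buyers}\label{sec:sub}

We now prove Theorem~\ref{thm:sub}. It suffices to treat $n=2m$, where $m=2^L$ and $L\ge2$. Constants may depend on $n$, and $M$ is a large integer.

\subsection{Chains and Cycles}

The goods are $1,\dots,m$ and $1',\dots,m'$. For $A\subseteq[m]$, let $T_A=A\cup\{i':i\notin A\}$. Put $g(k)=\sum_{j=1}^k(1-\frac j{n+1})$ and $\eta=1/(100n^2)$. Take a family $\mathcal F\subseteq2^{[m]}$ containing $\emptyset$, a vector $x\ge0$ with $x([m])\le2m$, and $s\in[7m,8m]$. Define
\begin{equation}\label{eq:subval}
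v(S)=g(|S|)+\begin{cases}\eta\,(s+x(A))&\text{if }S=T_A\text{ with }A\in\mathcal F,\\0&\text{otherwise.}\end{cases}
\end{equation}
The second differences of $g$ equal $-1/(n+1)$, and the added term is at most $1/(20n)$. So $v$ is submodular, with marginal values in $[0,1]$. We always draw $s$ independently from a fixed smooth density.

Write $y_i=(p_i-p_{i'})/\eta$, and let $A^*$ maximize $(x-y)(A)$ over $\mathcal F$. Up to ties, the buyer takes $T_{A^*}$ if $s+(x-y)(A^*)>\theta(p)$, where
\[\eta\,\theta(p)=\max_S\{g(|S|)-p(S)\}-g(m)+p(T_\emptyset).\]
Otherwise she takes a bundle that depends only on $p$. If $\|p-\frac12\one\|_\infty\le3\eta$, then $\theta(p)\le6m$. In that case she always takes $T_{A^*}$, and pays $p(T_\emptyset)+\eta\,y(A^*)$.

For a \emph{chain buyer}, $\mathcal F$ consists of the prefixes of a uniformly random order of $[m]$.

\begin{lemma}[Bohnenblust--Spitzer~\cite{Spi56}]\label{lem:spitzer}
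For almost every $z\in\R^m$, the prefix of a uniformly random order that maximizes $z(A)$ has the same law as the union of the cycles $B$ with $z(B)>0$ of a uniformly random permutation.
\end{lemma}
\begin{proof}
An order defines a walk with steps $z_i$. Its least concave majorant cuts it into pieces of decreasing slope. Read each piece as a cycle. This is a bijection between orders and permutations: each cycle has exactly one rotation that stays below its chord, and the slopes determine the order of the cycles. The best prefix is the union of the pieces of positive slope.
\end{proof}

\subsection{Few Frequencies Are Visible}

For a partition $\Pi$ of $[m]$ and a block $B$, write $i_B=\max B$. For $\xi\in\Z^m$, define
\[W_\Pi(\xi)=\prod_{B\in\Pi}\Big[(1+|\xi_{i_B}|)\prod_{i\in B}(1+|\xi_i-\xi_{i_B}|)^L\Big],\qquad W(\xi)=\min_\Pi W_\Pi(\xi).\]
Fix a smooth nonzero function $\phi\ge0$ with compact support in $(1,2)^m$.

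\begin{lemma}\label{lem:osc}
If chain buyers are given the complex density $\phi(x)e^{2\pi\mathrm i\,\xi\cdot x}$, then every bundle receives weight $O(1/W(\xi))$, uniformly in $p$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:spitzer}, the weight is a bounded combination of integrals
\[\int\phi(x)H(x)\,e^{2\pi\mathrm i\,\xi\cdot x}\prod_{B\in\Pi}\ind[\pm(x-y)(B)>0]\,dx.\]
Here $H$ is the probability over $s$ of the event $s+(x-y)(A)>\theta(p)$, or of its complement. Its derivatives are bounded uniformly in $p$.

Use as variables the sums $x(B)$ and the coordinates $x_i$ with $i\in B\setminus\{i_B\}$. Their frequencies are $\xi_{i_B}$ and $\xi_i-\xi_{i_B}$. The former range over half-lines and the latter over lines. Integrate by parts once in each of the former and $L$ times in each of the latter, skipping zero frequencies. This gives $O(1/W_\Pi(\xi))$.
\end{proof}

Let $X_i=x(\{1,\dots,i\})$ and $k_i=\xi_i-\xi_{i+1}$, with $\xi_{m+1}=0$. Then $\xi\cdot x=k\cdot X$. Let $\ell_i$ be the largest power of two dividing $i$, and set
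\[M_i=M^{\ell_i},\qquad N=\prod_iM_i=M^{m(L/2+1)},\qquad\Xi=\{\xi\in\Z^m:|k_i|<M_i\text{ for all }i\}.\]
Call $\xi\in\Xi$ \emph{visible} if $W(\xi)\le N^2$.

\begin{lemma}\label{lem:count}
The number of visible frequencies is at most $d=CM^{m(2\log_2L+17)}$, where $C$ depends only on $m$.
\end{lemma}
\begin{proof}
Let $W_\Pi(\xi)\le N^2\le M^{2mL}$, and put $I=\{i_B:B\in\Pi\}$. Let $t_i=\lceil\log_M(1+|\xi_i|)\rceil$ for $i\in I$, and $t_i=\lceil\log_M(1+|\xi_i-\xi_{i_B}|)\rceil$ for $i\in B\setminus I$. Then
\[\sum_{i\in I}t_i\le3mL,\qquad\sum_{i\notin I}t_i\le3m.\]
There are $O(1)$ choices of $\Pi$ and $t$. Given them, reveal $\xi_m,\dots,\xi_1$ in turn. There are at most $2M^{t_i}$ choices for $i\notin I$, and at most $2M^{\min\{t_i,\ell_i\}}$ for $i\in I$.

It remains to bound $\sum_{i\in I}\min\{t_i,\ell_i\}$. Terms with $t_i\le3$ or $\ell_i\le t_i/L$ contribute at most $6m$. For every other $i\in I$, let $a_i$ be the largest power of two not exceeding $\min\{t_i,\ell_i\}$. The intervals $(i-a_i,i]$ are dyadic and distinct.

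Each $j<i$ in such an interval has $\ell_j\le t_i/2$. So $|\xi_j-\xi_i|\le mM^{t_i/2}$ throughout the interval, and $\log_M|\xi_j|\in[t_i/2,2t_i]$ for large $M$. Since $t_i/(2L)\le a_i\le t_i$, we get
\[\frac{\log_M|\xi_j|}{4L}\le a_i\le2\log_M|\xi_j|.\]
Distinct dyadic intervals containing $j$ have distinct lengths, so $j$ lies in at most $\log_2L+4$ of ours. The remaining terms therefore total at most $2\sum_ia_i\le2m(\log_2L+4)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

\paragraph{A Distribution with Flat Revenue}
Start with the noise buyers and with chain buyers of density $\phi$. By Lemma~\ref{lem:spitzer}, the mass-weighted total of $y(A^*)$ over chain buyers is $\sum_{B\ne\emptyset}y(B)f_B(y(B))$. Here $f_B(a)$ is the mass with $x(B)\ge a$, multiplied by the probability that $B$ is a cycle. It is the tail of a measure on $[1,2m]$ with bounded density.

For each $B$, add buyers of the form \eqref{eq:subval} with $\mathcal F=\{\emptyset,B\}$, until this tail equals $c_1/\max\{a,1\}$ for $a\le2m$ and zero beyond. Take $c_1$ small, and then scale $\phi$ down. This makes the completion possible, and ensures that buyers of the form \eqref{eq:subval} pay at most $\eta\varrho$ in total.

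Finally add buyers who value a single good, so that the additive mass with value at least $q>0$ is $\varrho/\max\{q,1/2\}$ up to a cutoff, and $\varrho/4$ from there to $1$. The cutoff is $1/2+2\eta$ for goods $i$ and $1/2$ for goods $i'$. This defines $\cV_0$.

Let $\mathcal P$ be the box in which each price lies between $1/2-3\eta$ and its cutoff. Outside $\mathcal P$, the additive buyers pay at least $6\eta\varrho$ less than their maximum, so revenue is suboptimal by a constant. Inside $\mathcal P$, revenue is a sum of the additive payments, a multiple of $p(T_\emptyset)$, and one term for each $B$. All of these are maximal when every $p_{i'}=1/2$ and $y\in(1,2)^m$. So all such prices are optimal.

\paragraph{Gathering Buyers}
In the coordinates $X$, fix a closed cube on which $\phi>0$. Choose $\Theta(N)$ points $Z$ such that the boxes $\{X:|X_i-Z_i|\le1/(4M_i)\text{ for all }i\}$ are disjoint and lie in this cube. For each $Z$, change the density of chain buyers to
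\[\phi_Z(x)=\phi(x)\Big(1+\frac1{2d}\sum_{\xi\in\Xi\text{ not visible}}\ \prod_j\Big(1-\frac{|k_j|}{M_j}\Big)\,e^{2\pi\mathrm i\,k\cdot(X-Z)}\Big).\]
This is real, because $W(-\xi)=W(\xi)$. The sum over all of $\Xi$ is a product of Fej\'er kernels. It is nonnegative everywhere, and it is $\Omega(N)$ on the box of $Z$. The omitted terms total at most $d$ in absolute value, by Lemma~\ref{lem:count}. So $\phi_Z\ge0$, and $\phi_Z=\Omega(N/d)$ on that box.

By Lemma~\ref{lem:osc}, each bundle probability changes by $O(|\Xi|/(dN^2))=O(1/(dN))$. The total mass changes by the same order, and the zero valuation absorbs the difference.

\paragraph{Perturbing Them}
Let $\psi$ be smooth and even, supported in $[-1/4,1/4]$, with $\psi(0)=1$. Put $h=c_2/d$ and
\[b_Z(X)=\frac h{M_m}\prod_i\psi\big(M_i(X_i-Z_i)\big).\]
Let $\partial_i$ now denote the derivative in $X_i$. Among chain buyers whose order is $1,\dots,m$, add the signed density $f_Z=(\sum_i\partial_i)\,\partial_1\cdots\partial_mb_Z$. It has integral zero. It has size $O(hN)$, because $M_m$ is the largest $M_i$. For a small constant $c_2$, the result is a distribution $\cV_Z$.

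We have $\max\{0,\max_i(X_i-Y_i)\}=\int_0^\infty(1-\ind[X\le Y+u\one])\,du$, and therefore
\[\int f_Z(X)\max\{0,\max_i(X_i-Y_i)\}\,dX=b_Z(Y).\]
Put $Y_i=y(\{1,\dots,i\})$ and $u=\max\{0,\theta(p)-s\}$. Differentiating the last identity shows that, for fixed $s$, $f_Z$ adds weight $-\partial_ib_Z(Y+u\one)$ to the bundle $T_{\{1,\dots,i\}}$. The balance goes to one bundle that does not depend on $x$.

For each $p$ and $s$, these weights are $O(h)$ and are nonzero for at most one $Z$. Averaging over $s$, and adding the errors $O(h/N)$ caused by $\phi_Z$, we get $\sum_Z\Delta_Z(p)^2=O(h^2)$.

\paragraph{Putting Everything Together}
Take all $p_{i'}=1/2$, take $Y_i=Z_i$ for $i<m$, and choose $Y_m$ with $\psi'(M_m(Y_m-Z_m))\le-1$. These prices are optimal under $\cV_0$. Under $\cV_Z$, their revenue rises by
\[-\eta\sum_iY_i\,\partial_ib_Z(Y)-O(h/N)\ge\eta h-O(h/N).\]
At prices in $\mathcal P$ whose $Y$ lies outside the box of $Z$, revenue rises by only $O(h/N)$. Prices outside $\mathcal P$ remain suboptimal by a constant. So for $\epsilon\le\eta h/2$, the $\epsilon$-optimal sets of the $\cV_Z$ are disjoint.

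Choose the largest $M$ with $\eta h/2\ge\epsilon$. Lemma~\ref{lem:test} gives a lower bound of
\[\Omega(N/h^2)=\Omega\Big((1/\epsilon)^{\,2+\frac{L+2}{4\log_2L+34}}\Big).\]
Since $L=\log_2n-1$, the theorem follows.\qed

\section{Open Problems}

\paragraph{Exact Exponents}
For gross substitutes, the pricing exponent is $11/3-\Theta(1/n)$, but our bounds do not identify it for any particular $n\ge3$. For submodular buyers we have shown that it is unbounded, and we have no matching upper bound on its growth.

\paragraph{Tight Regret Bounds}
Our algorithm measures parities at prices that may earn little revenue, and its regret bound is not known to be tight. For bilateral trade, exploration can be confined to nearly optimal prices~\cite{CLM26c,BDFL26}. We do not know whether this is possible for substitute goods.

\end{document}
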